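\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}\newcommand{\ind}{\mathbf1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RD}{\operatorname{RD}}\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\mathcal L}\newcommand{\II}{\mathcal I}
\newcommand{\Leb}{\operatorname{Leb}}\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\title{A scale-by-scale comparison for canonical processes\\
with independent log-concave tails\\ and H\"older distribution functions}
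\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Hu--Wang--Wu, and then Bednorz--Martynek--Meller, showed that the largest correlation between a finitely supported index law and a vector with independent symmetric log-concave-tailed coordinates is comparable to the integral of a rate--distortion function. The same correlation equals the integral, over all temperatures, of the mutual information of the entropic optimal coupling. We prove that the two integrands are comparable at every temperature, up to a constant factor and a constant dilation, provided the normalized coordinates have uniformly H\"older distribution functions. The constants are dimension-free, and universal for log-concave densities. Symmetry can be dropped if the law of the reproduction is left free. For identically distributed symmetric coordinates the H\"older condition is also necessary. Smoothing and integration recover the earlier theorem in full, without any chaining theorem.
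\end{abstract}
\tableofcontents
\clearpage

\section{The theorem and the plan of the proof}
Consider a random vector $Y$ in $\R^d$ with coordinates
\begin{equation}\label{source}
Y_i=\eps_i\,q_{i,\eps_i}(E_i).
\end{equation}
Here the symmetric signs $\eps_i$ and the mean-one exponentials $E_i$ are all independent, and the functions $q_{i,\pm}:[0,\infty)\to[0,\infty)$ are continuous, nondecreasing and concave. Thus zero is a median of $Y_i$ and the tail on each side of it is log-concave. The symmetric variables with log-concave tails are those with $q_{i,+}=q_{i,-}$. We rescale so that $\max\{q_{i,+}(1),q_{i,-}(1)\}=1$, and write $\nu=\bigotimes_i\nu_i$ for the law of $Y$.

With $q'$ the right derivative, define the cost
\begin{equation}\label{cost}
\Psi_i(r)=\min(1,r^2/4)+2\Leb\{p\ge1:|r|\,q'_{i,\sgn r}(p)>2\},\qquad
\Psi(x)=\sum_i\Psi_i(x_i).
\end{equation}
In the symmetric case the substitution $s=q_i(p)$ identifies $\Psi_i$ with the intrinsic cost of \cite{BMM}. Since $q'_{i,\pm}\le1$ on $[1,\infty)$, we can also write
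\begin{equation}\label{beta}
\Psi_i(r)=\begin{cases}r^2/4,&|r|\le2,\\ 2\beta_i(r)-1,&|r|>2,\end{cases}
\qquad \beta_i(r)=\inf\{p\ge1:|r|\,q'_{i,\sgn r}(p)\le2\}\in[1,\infty].
\end{equation}

Fix a finitely supported law $\mu$ on $\R^d$ and let $X\sim\mu$. For $t>0$ put
\begin{align}
R(t)&=\inf_{Z}\bigl\{I(X;Z)+\E\Psi((X-Z)/t)\bigr\},\nonumber\\
\RD(t)&=\inf_{X'\sim\mu}\bigl\{I(X;X')+\E\Psi((X-X')/t)\bigr\}.\label{RD}
\end{align}
The first infimum is over all random vectors $Z$ coupled with $X$, and information is measured in nats. For symmetric coordinates $R(t)\le\RD(t)\le2R(t/2)$, by Lemma~\ref{resample}. Taking suprema over all couplings of $X$ and $Y$, put
\[
B_Y(\mu)=\sup\E\ip{X}{Y-\E Y},\qquad
F_Y(t)=\sup\bigl\{\E\ip{X}{Y-\E Y}-tI(X;Y)\bigr\}.
\]
The main theorem of \cite{BMM}, due originally to \cite{HWW}, states that for symmetric coordinates
\begin{equation}\label{old}
B_Y(\mu)\asymp\int_0^\infty\RD(t)\,dt.
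\end{equation}
There is also an exact formula. The supremum $F_Y(t)$ is attained by a unique coupling, the Gibbs coupling at temperature $t$. If $\II_Y(t)$ denotes its mutual information, then
\begin{equation}\label{area}
B_Y(\mu)=\int_0^\infty\II_Y(s)\,ds,\qquad F_Y(t)=\int_t^\infty\II_Y(s)\,ds.
\end{equation}
We compare the integrands in \eqref{old} and \eqref{area}. The hypothesis is that, for some $M\ge1$,
\begin{equation}\label{H}
\nu_i(J)\le M|J|^{1/M}\qquad\text{for every $i$ and every interval $J$.}
\end{equation}

\begin{theorem}\label{main}
Assume \eqref{source} and \eqref{H}. There are a universal $K$ and a constant $C$ depending only on $M$ such that, for every finitely supported $\mu$ and every $t>0$,
\begin{equation}\label{pointwise}
C^{-1}R(2t)\le\II_Y(t)\le C\,R(t/K).
\end{equation}
For symmetric coordinates also $C^{-1}\RD(4t)\le\II_Y(t)\le C\RD(t/K)$. Independent coordinates with arbitrary log-concave densities satisfy the hypotheses with $M=1$, after translation and scaling.
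\end{theorem}

To verify the last sentence, let $f$ be a log-concave density with median zero. Its distribution and survival functions are log-concave \cite{Prekopa}. This gives \eqref{source}, and monotonicity of the two hazard rates gives $f\le2f(0)$. After normalization $1\le q'_\pm(0)=1/(2f(0))$, so $f\le1$.

For identically distributed symmetric coordinates the hypothesis cannot be weakened.

\begin{theorem}\label{necessary}
Let $\nu_1$ be a normalized symmetric law with log-concave tails. The following are equivalent.
\begin{enumerate}
\item[(i)] There is $C$ such that $C^{-1}R(Ct)\le\II_Y(t)\le CR(t/C)$ for all $d$, all finitely supported $\mu$ and all $t>0$, where $Y\sim\nu_1^{\otimes d}$.
\item[(ii)] The law $\nu_1$ satisfies \eqref{H} for some $M$.
\end{enumerate}
\end{theorem}

For random signs, therefore, \eqref{old} is true and \eqref{pointwise} is false, so Theorem~\ref{main} is not a formal consequence of \eqref{old}. Conversely, Section~\ref{smoothing} deduces \eqref{old} from Theorem~\ref{main} for all symmetric log-concave tails, signs included.

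The pointwise comparison also determines how much correlation is lost under an information constraint, even when the loss is far smaller than $B_Y(\mu)$. Let $B_Y^r(\mu)$ be the supremum defining $B_Y(\mu)$, restricted to couplings with $I(X;Y)\le r$.

\begin{corollary}\label{loss}
Assume \eqref{source} and \eqref{H}. For $t,r>0$, with $C$ depending only on $M$,
\begin{gather*}
C^{-1}\int_0^tR(s)\,ds\le B_Y(\mu)-F_Y(t)\le C\int_0^tR(s)\,ds,\\
C^{-1}\int_0^\infty(R(s)-Cr)_+\,ds\le B_Y(\mu)-B_Y^r(\mu)\le C\int_0^\infty(R(s)-r/C)_+\,ds.
\end{gather*}
\end{corollary}

The closest earlier work is that of Bednorz \cite{Bed}, whose cost is the entropy of an exponential tilt. He extends \eqref{old} to unconditional log-concave vectors. For every centered log-concave vector he also bounds $\II_Y$ pointwise from above by the rate--distortion function \cite[Proposition 3.2]{Bed}. His Remark 1.3 records that the opposite pointwise bound is not obtained. That direction, the left inequality in \eqref{pointwise}, is our main contribution; Section~\ref{scope} states it in his cost for symmetric log-concave products. Zhao's convex comparison theorem \cite{Zhao}, reproved in \cite{BM}, applies to all centered log-concave sources and compares the total values $B_Y(\mu)$. For a Gaussian source, information-constrained values are estimated in \cite{Liu,MMSE}.

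The conditional laws of $Y$ in a Gibbs coupling form an exponential family, and we encode its parameter one coordinate at a time. Given the earlier coordinates of $Y$ and the later coordinates of $X$, the law of $Y_i$ is a one-dimensional exponential family in $X_i$. Exact values of the later coordinates are too expensive to transmit. Section~\ref{channel} therefore constructs noisy copies of them which preserve the exponential form. Section~\ref{codes} treats one coordinate, and Sections~\ref{sequential}--\ref{finish} prove Theorem~\ref{main}. Apart from the fact about log-concave densities used above, the inputs are elementary properties of convex functions and relative entropy.

\section{Entropy, Gibbs couplings, and resampling}\label{prelim}
We freely use the chain rule, convexity and data processing for relative entropy, and Pinsker's inequality $|P(U)-P'(U)|^2\le\KL(P\Vert P')/2$. The Gibbs variational inequality reads
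\begin{equation}\label{entropy}
\E_Pf\le\KL(P\Vert P')+\log\E_{P'}e^f .
\end{equation}
The choice $f=\ind_U\log(1/P'(U))$ gives
\begin{equation}\label{event}
P(U)\log\frac1{P'(U)}\le\KL(P\Vert P')+1 .
\end{equation}
The next lemma is standard; the proof follows \cite[Proposition 3.1]{Bed}.

\begin{lemma}\label{gibbs}
Let $Y$ be any integrable vector. For $t>0$ a unique coupling attains $F_Y(t)$. It is given by
\begin{equation}\label{posterior}
\pi(x\mid y)=\frac{\mu(x)e^{\ip xy/t-\alpha_x}}{\sum_{x'}\mu(x')e^{\ip{x'}y/t-\alpha_{x'}}}
\end{equation}
for suitable numbers $\alpha_x$. The function $\II_Y$ is nonincreasing and \eqref{area} holds. Moreover $B_Y^r(\mu)=\int_0^\infty\min\{r,\II_Y(s)\}\,ds$ for $r>0$.
\end{lemma}
\begin{proof}
We may assume $\E Y=0$. Consider
\[
\Phi(\alpha)=\sum_x\mu(x)\alpha_x+\E\log\sum_x\mu(x)e^{\ip xY/t-\alpha_x},
\]
with sums over the support of $\mu$. It is invariant under adding a constant to $\alpha$ and coercive on $\{\min_x\alpha_x=0\}$. At a minimizer, differentiation gives $\E\pi(x\mid Y)=\mu(x)$. Any coupling with conditional probabilities $p(x\mid y)$ satisfies
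\[
\E\ip XY-tI(X;Y)=t\Phi(\alpha)-t\,\E\KL\bigl(p(\cdot\mid Y)\Vert\pi(\cdot\mid Y)\bigr).
\]
This proves optimality and uniqueness.

The function $F_Y$ is convex, and $-\II_Y(t)$ is a subgradient at $t$. Since $I(X;Y)\le H(\mu)$, we have $F_Y(0+)=B_Y(\mu)$. Also $0\le F_Y(t)\le t\Phi(0)\to0$ as $t\to\infty$, by dominated convergence. This gives monotonicity and \eqref{area}. Finally $r\mapsto B_Y^r(\mu)$ is nondecreasing and concave, because information is convex in the coupling. A supporting line at $r$ shows that $B_Y^r(\mu)=\inf_{t>0}\{tr+F_Y(t)\}$, which is the stated integral.
\end{proof}

Posterior resampling, as in \cite{HWW,BMM}, relates the two functions in \eqref{RD}.

\begin{lemma}\label{resample}
Let the coordinates be symmetric. For any finite or countable family of scales $t_j>0$ and any $\delta>0$, there is $X'\sim\mu$ with
\[
I(X;X')+\sum_j\E\Psi\Bigl(\frac{X-X'}{2t_j}\Bigr)\le2\sum_jR(t_j)+\delta .
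\]
In particular $R(t)\le\RD(t)\le2R(t/2)$.
\end{lemma}
\begin{proof}
Take nearly optimal $Z^j$ for $R(t_j)$, conditionally independent given $X$. Let $X'$ be a conditionally independent copy of $X$ given all the $Z^j$. Then $I(X;X')\le\sum_jI(X;Z^j)$, and $(X',Z^j)$ has the law of $(X,Z^j)$. Each $\Psi_i$ is a nondecreasing function of $|r|$, so $\Psi((u-v)/2)\le\Psi(u)+\Psi(v)$. Apply this to $u=(X-Z^j)/t_j$ and $v=(X'-Z^j)/t_j$.
\end{proof}

\section{The decoupling channel}\label{channel}
In Sections~\ref{channel}--\ref{finish} we assume \eqref{H}, and $C,c$ denote positive constants depending only on $M$. When one coordinate is fixed we drop its index. Its law $\nu$ has no atoms, so $q_\pm$ are strictly increasing and $\nu(Y>q_+(p))=\frac12e^{-p}$.

\subsection{Construction}
For integers $n\ge1$ let $J_n=[-q_-(n),q_+(n)]$, with midpoint $m_n$ and half-length $w_n$. Then $\nu(J_n)=1-e^{-n}$, and concavity gives $0<w_n\le n$. Let $L(y)$ be the first $n$ with $y\in J_n$. We generate an observation $O=(Q,N)$ from $Y=y$ in two steps.

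\paragraph{The level.}
Put $\xi_j=0$ for $j<L(y)$ and $\xi_{L(y)}=1$. Let the later $\xi_j$ be independent Bernoulli variables of mean $1-e^{-1}$. Independently, let $S$ contain each positive integer with probability $1/2$, all choices being independent. Define $Q$ as the first $j\in S$ with $\xi_j=1$. Then $y\in J_Q$. With $s=(1-e^{-1})/2$, the conditional law of $Q$ is
\[
\lambda(n\mid y)=\tfrac12\ind_{\{n=L(y)\}}+\tfrac12s(1-s)^{n-L(y)-1}\ind_{\{n>L(y)\}} .
\]
If $Y\sim\nu$, the whole sequence $\xi$ is i.i.d., so $\PP(Q=n)=s(1-s)^{n-1}$. Since $(1-s)e^{1/4}<1$, this and Bayes' formula give
\begin{equation}\label{level}
\E_\nu e^{Q/4}\le C,\qquad \nu(dy\mid Q=n)\ge\tfrac12\ind_{J_n}(y)\,\nu(dy).
\end{equation}

\paragraph{The noise.}
Set $\psi(z)=\log\cosh z+\log(1+z^2)$. Then $|\psi'|\le2$ and $\psi''\le3$. For $|v|\le1$,
\[
\zeta(v):=\int_\R e^{zv-\psi(z)}dz=\int_\R\frac{\cosh(zv)}{\cosh z}\frac{dz}{1+z^2}\in[1,\pi];
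\]
the lower bound comes from $|z|\le1$. Given $Y=y$ and $Q=n$, let $N$ have density
\[
\varphi_n(z\mid y)=\frac{w_n}{\zeta(v)}\,e^{w_nzv-\psi(w_nz)},\qquad v=\frac{y-m_n}{w_n}\in[-1,1].
\]
Write $P\Gamma$ for the law of $O$ when $Y\sim P$, and $\E_P$ for the corresponding joint expectation. The construction commutes with reflection of $Y$ and $N$.

Since $w_nzv=zy-zm_n$, we have $\lambda(n\mid y)\varphi_n(z\mid y)=e^{zy}f_n(z)\ell_n(y)$ for some $f_n>0$ and $\ell_n\ge0$. Hence
\begin{equation}\label{factor}
e^{xy}\,\lambda(n\mid y)\,\varphi_n(a-x\mid y)=f_n(a-x)\cdot e^{ay}\ell_n(y).
\end{equation}
Thus revealing $Q$ and $x+N$ removes the interaction $e^{xy}$ between $x$ and $y$.

\subsection{Contraction of entropy}
\begin{lemma}\label{contract}
There is a universal $\gamma\in(0,1)$ such that $\KL(P\Gamma\Vert\nu\Gamma)\le(1-\gamma)k$ for every law $P$ on $\R$ with $k=\KL(P\Vert\nu)<\infty$.
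\end{lemma}
\begin{proof}
By the chain rule $k=k'+k''$, where $k'$ is the relative entropy between the laws of $Q$, and $k''$ is the conditional relative entropy of $Y$ given $Q$. Let $d_j$ be the conditional relative entropy of $\xi_j$ given $\xi_1,\dots,\xi_{j-1}$. Then $\sum_jd_j\le k$. The reference law of $\xi$ is a product, so convexity bounds the relative entropy of $(\xi_j)_{j\in S}$ by $\sum_{j\in S}d_j$ for each fixed $S$. As $Q$ is determined by $S$ and $(\xi_j)_{j\in S}$, averaging over $S$ gives $k'\le k/2$.

For all $y\in J_n$ we have $\varphi_n(z\mid y)\ge\pi^{-1}w_ne^{-|w_nz|-\psi(w_nz)}$. The right side has a universal integral $\gamma_0>0$. Given $Q$, the noise is thus drawn with probability $\gamma_0$ from a law that ignores $Y$. By convexity and data processing, its conditional relative entropy is at most $(1-\gamma_0)k''$. The total is at most $k-\gamma_0k''\le(1-\gamma_0/2)k$.
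\end{proof}

In $\R^d$ we apply the coordinate channels independently, and still write $\Gamma$.

\begin{lemma}\label{hybrid}
Let $P$ be a law on $\R^d$ with $k=\KL(P\Vert\nu)<\infty$. For $Y\sim P$, let $P_i$ be the conditional law of $Y_i$ given $(Y_{<i},O_{>i})$. Then
\[
\gamma k\le\gamma\sum_i\E\KL(P_i\Vert\nu_i)\le k-\KL(P\Gamma\Vert\nu\Gamma).
\]
\end{lemma}
\begin{proof}
The first inequality follows from $k=\sum_i\E\KL(\Law(Y_i\mid Y_{<i})\Vert\nu_i)$ and convexity. For the second, let $k_i\le k$ be the relative entropy between the laws of $(Y_{\le i},O_{>i})$ under $P$ and under $\nu$. The latter law is a product. Apply the chain rule to $k_i$ and $k_{i-1}$, starting from their common part $(Y_{<i},O_{>i})$. By Lemma~\ref{contract},
\[
k_i-k_{i-1}=\E\KL(P_i\Vert\nu_i)-\E\KL(P_i\Gamma_i\Vert\nu_i\Gamma_i)\ge\gamma\,\E\KL(P_i\Vert\nu_i).
\]
Sum over $i$.
\end{proof}

\subsection{The cost of a shift}
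Return to one coordinate. For $y\in J_n$ put
$G_n(\theta,y)=\KL\bigl(\varphi_n(\cdot-\theta\mid y)\Vert\varphi_n(\cdot\mid y)\bigr)$.

\begin{lemma}\label{shift}
For $\theta>0$,
\begin{equation}\label{largeshift}
G_n(\theta,y)\le\theta(q_+(n)-y)+2\log(1+\theta n).
\end{equation}
If $k=\KL(P\Vert\nu)<\infty$ and $|\theta|\le1$, then
\begin{equation}\label{smallshift}
\E_PG_Q(\theta,Y)\le C(k+\theta^2),\qquad \E_PQ\le C(1+k).
\end{equation}
\end{lemma}
\begin{proof}
Let $\vartheta=w_n\theta$ and let $W$ have density $e^{zv-\psi(z)}/\zeta(v)$. Then
\[
G_n(\theta,y)=\E[\psi(W+\vartheta)-\psi(W)]-\vartheta v .
\]
The function $\log\cosh$ is $1$-Lipschitz, and
\begin{equation}\label{peetre}
1+(z+\vartheta)^2\le(1+z^2)(1+|\vartheta|)^2 .
\end{equation}
So $G_n\le|\vartheta|-\vartheta v+2\log(1+|\vartheta|)$. This gives \eqref{largeshift}, and also $G_n\le4|\theta|n$. Integration by parts gives $\E\psi'(W)=v$, so $G_n\le\frac32\theta^2n^2$ by Taylor's formula. For $|\theta|\le1$ the two bounds imply $e^{G_Q/32}\le1+\theta^2Q^2e^{Q/8}$. Apply \eqref{entropy} to the laws of $(Y,Q)$ with the functions $G_Q/32$ and $Q/4$, and use \eqref{level}.
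\end{proof}

\section{One-dimensional codes}\label{codes}
We keep one coordinate fixed. By \eqref{event} and \eqref{H}, there is $C_0=C_0(M)$ such that every interval $J$ satisfies
\begin{equation}\label{length}
P(J)\ge\tfrac16,\quad\KL(P\Vert\nu)\le k\quad\Longrightarrow\quad
\nu(J)\ge e^{-6(1+k)},\quad|J|\ge e^{-C_0(1+k)} .
\end{equation}
If $P'(dy)\propto e^{\theta y}P(dy)$ with $\theta>0$, and $a<b$, then bounding the exponential on the two half-lines gives
\begin{equation}\label{ratio}
e^{\theta(b-a)}\,P'(Y\le a)\,P(Y\ge b)\le P'(Y\ge b)\,P(Y\le a).
\end{equation}
The first lemma concerns a family with one member very close to $\nu$. The parameter of that member then serves as a reproduction of the others.

\begin{lemma}[Near parameters]\label{near}
Let $P$ and $P'(dy)\propto e^{\theta y}P(dy)$ be probability laws. Put $\delta=\KL(P\Vert\nu)$ and $k=\KL(P'\Vert\nu)$. If $\delta\le k<\infty$ and $\delta\le e^{-11(1+k)}$, then
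\[
\Psi(\theta/2)+\E_{P'}G_Q(\theta,Y)\le Ck .
\]
\end{lemma}
\begin{proof}
By reflection assume $\theta>0$, and write $q=q_+$. Choose $a<b$ with $\nu(Y\le a)=\nu(Y\ge b)=1/3$. Then $b-a\ge c$ by \eqref{H}. If $k\le1/18$, Pinsker's inequality puts all four probabilities in \eqref{ratio} within $\sqrt{k/2}\le1/6$ of $1/3$, whence $\theta\le C\sqrt k$. So in all cases
\[
\min(1,\theta^2)\le Ck .
\]
For $\theta\le1$ the lemma now follows from \eqref{smallshift} and \eqref{beta}.

Let $\theta>1$. Then $k\ge c$, so $p:=2(1+k)\le Ck$. By \eqref{event} and Pinsker's inequality,
\[
P'(Y>q(p))\le\tfrac12,\qquad
P(Y\ge q(2p))\ge\tfrac12e^{-2p}-\sqrt{\delta/2}\ge\tfrac14e^{-2p}.
\]
Formula \eqref{ratio} with $a=q(p)$ and $b=q(2p)$ gives $\theta(q(2p)-q(p))\le2p+\log4\le3p$. By concavity,
\begin{equation}\label{slope}
\theta q'(r)\le3\qquad(r\ge2p).
\end{equation}
Hence $\beta(\theta/2)\le2p$ and $\Psi(\theta/2)\le4p$.

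Next apply \eqref{ratio} with $a=q(2p)-u$ and the same $b$:
\[
P'(Y\le q(2p)-u)\le4e^{2p-\theta u}\qquad(u>0).
\]
Integration gives $\theta\,\E_{P'}(q(2p)-Y)_+\le2p+3$. For $u=(2p+3)/\theta$ the right side of the display is less than $1/4$, so $[q(2p)-u,q(2p)]$ has $P'$-mass at least $1/4$. By \eqref{length}, $\log\theta\le Cp$. Finally \eqref{largeshift} and \eqref{slope} give
\[
G_Q(\theta,Y)\le3Q+\theta(q(2p)-Y)_++2\log\theta+2Q .
\]
By \eqref{smallshift}, the right side has $P'$-expectation at most $Cp$.
\end{proof}

Now let $T\subset\R$ be finite and nonempty. Let $P_x(dy)\propto e^{xy}h(y)\nu(dy)$, $x\in T$, be probability laws with $k(x):=\KL(P_x\Vert\nu)<\infty$. The function $h\ge0$ is only assumed measurable.

\begin{lemma}[Packing]\label{packing}
For $n\ge1$, a subset of $\{x\in T:k(x)\le n\}$ with mutual distances at least one has at most $e^{Cn}$ elements.
\end{lemma}
\begin{proof}
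Call the subset $U$. For $x\in U$ choose an interval which leaves $P_x$-mass $1/3$ on each side. By \eqref{length} it has $\nu$-mass at least $e^{-12n}$. Hence some point $y$ lies in at least $e^{-12n}|U|$ of these intervals. Let $U'$ be the corresponding set of parameters, and put $u=e^{-2C_0n}/4$.

For $x\in U'$, \eqref{length} gives $P_x([y-u,y+u])<1/6$. Both $P_x(Y\le y-u)$ and $P_x(Y\ge y+u)$ are therefore at least $1/6$. By \eqref{ratio}, $e^{2u|x-x'|}\le36$ for $x,x'\in U'$. Thus $U'$ has diameter at most $2/u$, and $|U|\le e^{12n}(1+2/u)$.
\end{proof}

\begin{proposition}\label{code}
There are a map $z:T\to T$ and a probability $\omega$ on $T$ such that
\begin{equation}\label{codebound}
\log\frac1{\omega(z(x))}+\Psi\Bigl(\frac{x-z(x)}2\Bigr)+\E_{P_x}G_Q(x-z(x),Y)\le Ck(x),\qquad x\in T.
\end{equation}
Both are Borel functions of the vector $(k(x))_{x\in T}$.
\end{proposition}
\begin{proof}
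Break all ties in favor of the smaller parameter. Let $x_0$ minimize $k$, and put $\delta=k(x_0)$ and $\tau=\min(\delta,1/2)$. For integers $n\ge1$, choose greedily from left to right a maximal subset $U_n$ of $\{k\le n\}$ with mutual distances at least one. If $\{k\le n\}$ is empty, put $U_n=\{x_0\}$. Let $\omega$ be the mixture of the point mass at $x_0$, with weight $1-\tau$, and the uniform laws on the $U_n$, with weights $\tau2^{-n}$.

If $\delta\le e^{-11(1+k(x))}$, put $z(x)=x_0$. The first term in \eqref{codebound} is at most $2\tau\le2k(x)$, and Lemma~\ref{near} bounds the others.

Otherwise $k(x)\ge\delta>e^{-11(1+k(x))}$. This forces $k(x)\ge e^{-22}$ and $\log(1/\tau)\le11(1+k(x))$. Let $z(x)$ be the nearest point of $U_n$, where $n=\lfloor k(x)\rfloor+1$. Then $|x-z(x)|\le1$. By Lemma~\ref{packing} and \eqref{smallshift}, each term in \eqref{codebound} is at most $C(1+k(x))$, which suffices as $k(x)\ge e^{-22}$.
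\end{proof}

There is no additive constant in \eqref{codebound}. This allows summation over the coordinates with no dependence on $d$.

\section{The sequential code}\label{sequential}
Let $T\subset\R^d$ be finite and nonempty. Consider probability laws
\begin{equation}\label{family}
P_x(dy)=e^{\ip xy-\alpha_x}h(y)\,\nu(dy),\qquad\KL(P_x\Vert\nu)<\infty,\qquad x\in T,
\end{equation}
with $h\ge0$ measurable. The following estimate holds for each index separately.

\begin{theorem}[One measure for an exponential family]\label{cover}
Assume \eqref{source} and \eqref{H}. For every family \eqref{family} there is a finitely supported probability $\eta$ on $\R^d$ with
\[
-\log\int e^{-\Psi((x-z)/2)}\,\eta(dz)\le C\KL(P_x\Vert\nu),\qquad x\in T .
\]
\end{theorem}
\begin{proof}
Under $\PP_x$ let $Y\sim P_x$, generate the observations $O_i=(Q_i,N_i)$, and put
\[
A_i=x_i+N_i,\qquad H_i=(Y_{<i},Q_{>i},A_{>i}).
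\]
By \eqref{factor}, the density of $(Y,Q_{>i},A_{>i})$ with respect to the product of $\nu$, counting measure and Lebesgue measure is
\begin{equation}\label{joint}
e^{-\alpha_x}\,h(y)\prod_{j\le i}e^{x_jy_j}\prod_{j>i}f_{j,n_j}(a_j-x_j)\,e^{a_jy_j}\ell_{j,n_j}(y_j).
\end{equation}
The conditional law of $Y_i$ given $H_i=(y_{<i},n_{>i},a_{>i})$ is therefore proportional to
\[
e^{x_iy_i}h_i(y_i;H_i)\,\nu_i(dy_i),\qquad
h_i(y_i;H_i)=\int h(y)\prod_{j>i}e^{a_jy_j}\ell_{j,n_j}(y_j)\,\nu_j(dy_j).
\]
The function $h_i$ does not involve $x$.

Let $T_i$ be the set of $i$th coordinates of $T$. For $u\in T_i$, let $k_i(u;H_i)$ be the relative entropy with respect to $\nu_i$ of the law proportional to $e^{uy_i}h_i(y_i;H_i)\nu_i(dy_i)$. Set it equal to $\infty$ if this measure cannot be normalized. For fixed $x$, conditioning on $H_i$ is the same as conditioning on $(Y_{<i},O_{>i})$. So Lemma~\ref{hybrid} gives
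\begin{equation}\label{budget}
\sum_i\E_xk_i(x_i;H_i)\le\gamma^{-1}\KL(P_x\Vert\nu).
\end{equation}

For each value of $H_i$, apply Proposition~\ref{code} to $\{u\in T_i:k_i(u;H_i)<\infty\}$. This yields $z_i(\cdot\,;H_i)$ and $\omega_i(\cdot\,;H_i)$, measurable in $H_i$. If the set is empty, let $\omega_i$ be uniform on $T_i$. By \eqref{budget}, the variable $Z_i=z_i(x_i;H_i)$ is defined $\PP_x$-almost surely.

We compare the law of $(Y,Q,Z,A)$ under $\PP_x$ with a law $\PP_*$ that does not depend on $x$. Under $\PP_*$ draw $Y\sim\nu$, and then the levels $Q_i$ from their kernels. Next, for $i=d,d-1,\dots,1$, draw $Z_i$ from $\omega_i(\cdot\,;H_i)$ and then $A_i$ with density $\varphi_{i,Q_i}(\cdot-Z_i\mid Y_i)$. The variables in $H_i$ have been generated before step $i$.

The law $\PP_x$ can be generated in the same order. There $Z_i$ is a function of $H_i$, and $A_i$ has density $\varphi_{i,Q_i}(\cdot-x_i\mid Y_i)$. The chain rule gives
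\[
\KL(\PP_x\Vert\PP_*)=\KL(P_x\Vert\nu)+\sum_i\E_x\Bigl[\log\frac1{\omega_i(Z_i;H_i)}+G_{i,Q_i}(x_i-Z_i,Y_i)\Bigr].
\]
Condition the $i$th summand on $H_i$. Then $Y_i$ has the law found above, and $Q_i$ is still drawn from $\lambda_i(\cdot\mid Y_i)$. Hence \eqref{codebound} and \eqref{budget} yield
\[
\KL(\PP_x\Vert\PP_*)+\E_x\Psi((x-Z)/2)\le(1+C/\gamma)\KL(P_x\Vert\nu).
\]
Let $\eta$ be the law of $Z$ under $\PP_*$, and apply \eqref{entropy} to $-\Psi((x-Z)/2)$.
\end{proof}

\section{The reverse bound}\label{reverse}
The same channel gives the opposite inequality. Put $K=48/\gamma$. For one coordinate, let $\bar\varphi_n$ be the density of $N$ given $Q=n$ when $Y\sim\nu$, and put
\[
g(\theta,O)=\log\frac{\bar\varphi_Q(N)}{\bar\varphi_Q(N+\theta)} .
\]

\begin{lemma}\label{marginal}
For all $\theta\in\R$ we have $|g(\theta,O)|\le3|\theta|Q$ and $\log\E_\nu e^{g(\theta,O)/\gamma}\le C\Psi(K\theta)$.
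\end{lemma}
\begin{proof}
Condition on $Q=n$. Put $V=(Y-m_n)/w_n$, $W=w_nN$ and $\vartheta=w_n\theta$. The density of $W$ is $e^{-\phi}$, where
\[
\phi=\psi-\log b,\qquad b(z)=\E_\nu\bigl[e^{zV}/\zeta(V)\mid Q=n\bigr].
\]
The function $\log b$ is convex and $1$-Lipschitz. So $|\phi'|\le3$ and $\phi''\le3$. Since $g=\phi(W+\vartheta)-\phi(W)$ and $\int\phi'e^{-\phi}=0$, we obtain
\[
|g|\le3|\theta|Q,\qquad \E_\nu[g\mid Q]\le\tfrac32\theta^2Q^2 .
\]
If $|\theta|\le2/K$, then $|g|/\gamma\le Q/8$. The inequality $e^u\le1+u+u^2e^{|u|}$ and \eqref{level} give $\E_\nu e^{g/\gamma}\le1+C\theta^2$, as required.

By reflection it remains to treat $\theta>2/K$ with $p:=\beta(K\theta)<\infty$. Then $p\le\Psi(K\theta)$ and, with $q=q_+$,
\begin{equation}\label{flat}
\theta q'(r)\le2/K\qquad(r\ge p).
\end{equation}
The interval $[q(p),q(p+1)]$ has length at most $1/\theta$ and mass at least $e^{-p}/4$. So \eqref{H} gives $\log(1+\theta)\le Cp$.

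Let $\sigma(z)=|z|-\log(b(z)/b(0))$. It vanishes at zero, and on each half-line it is concave and nondecreasing in $|z|$. Hence $\sigma(z+\vartheta)\le\sigma(z)+\sigma(\vartheta)$: use concavity when the signs agree and monotonicity when they differ. Together with \eqref{peetre} and $|z|-\log2\le\log\cosh z\le|z|$, this gives
\[
g\le\log2+2\log(1+\theta n)+\sigma(\vartheta).
\]
By $1\le\zeta\le\pi$ and \eqref{level},
\[
\sigma(\vartheta)\le\log(2\pi)-\log\int_{J_n}e^{-\theta(q(n)-y)}\,\nu(dy).
\]
Put $r_0=\min(p,n)\ge1$ and $u=1/(2+2\theta)$. Restrict the integral to $[q(r_0-u),q(r_0)]$, which has mass at least $ue^{-p}/2$. Concavity gives $q'\le2$ on $[1/2,\infty)$. With \eqref{flat}, this shows that $\theta(q(n)-y)\le2n/K+1$ on that interval. Altogether
\[
g\le C+p+3\log(1+\theta)+2\log Q+2Q/K\le Cp+2\log Q+\gamma Q/24 .
\]
The claim follows from \eqref{level}.
\end{proof}

\begin{proposition}\label{upper}
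Let $X$ take values in $T$, and let $Y'$ have conditional laws $P_x$ of the form \eqref{family}. For every random vector $Z$ coupled with $X$,
\[
I(X;Y')\le(1-\gamma^2)\,\E\KL(P_X\Vert\nu)+I(X;Z)+C\,\E\Psi(K(X-Z)).
\]
\end{proposition}
\begin{proof}
Generate $O=(Q,N)$ from $Y'$, take $Z$ conditionally independent of $(Y',O)$ given $X$, and put $A=X+N$. Formula \eqref{joint} with $i=0$ shows that $X$ and $Y'$ are conditionally independent given $(Q,A)$. Therefore
\[
I(X;Y')\le I(X;Q,A)\le I(X;Z)+I(X;Q,A\mid Z).
\]
Given $Z$, the pair $(Q,A)$ is equivalent to $(Q,N+X-Z)$. Mutual information is at most the average relative entropy with respect to any fixed law. Choosing $\nu\Gamma$ gives
\[
I(X;Q,A\mid Z)\le\E\KL(P_X\Gamma\Vert\nu\Gamma)+\E\sum_ig_i(X_i-Z_i,O_i).
\]
Given $(X,Z)$, the law of $O$ is $P_X\Gamma$, and the $g_i$ are integrable by \eqref{smallshift}. The law $\nu\Gamma$ is a product. So \eqref{entropy} and Lemma~\ref{marginal} bound the last term by
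\[
\gamma\,\E\KL(P_X\Gamma\Vert\nu\Gamma)+C\,\E\Psi(K(X-Z)).
\]
Finally $\KL(P_x\Gamma\Vert\nu\Gamma)\le(1-\gamma)\KL(P_x\Vert\nu)$ by Lemma~\ref{hybrid}.
\end{proof}

\section{Completion of the main theorem}\label{finish}
We have not used that the mixture of the $P_x$ equals $\nu$. This gives a form of the theorem which allows dependence at an additive cost.

\begin{proposition}\label{robust}
Assume \eqref{source} and \eqref{H}, and let $R$ be defined by the cost of $\nu$. Let $Y'$ be any random vector with $\kappa=\KL(\Law(Y')\Vert\nu)<\infty$. Then for all $t>0$,
\[
R(2t)\le C\bigl(\II_{Y'}(t)+\kappa\bigr),\qquad \II_{Y'}(t)\le C\bigl(R(t/K)+\kappa\bigr).
\]
\end{proposition}
\begin{proof}
The vector $Y'$ is integrable by \eqref{entropy}. Replacing $X$ by $X/t$, we may take $t=1$. By \eqref{posterior}, the conditional laws $P_x$ of $Y'$ in the Gibbs coupling have the form \eqref{family}, and
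\[
\E\KL(P_X\Vert\nu)=\II_{Y'}(1)+\kappa<\infty .
\]
Take $\eta$ from Theorem~\ref{cover}. Given $X=x$, draw $Z$ with law proportional to $e^{-\Psi((x-z)/2)}\eta(dz)$. Since $I(X;Z)\le\E\KL(\Law(Z\mid X)\Vert\eta)$,
\[
R(2)\le-\E\log\int e^{-\Psi((X-z)/2)}\eta(dz)\le C\bigl(\II_{Y'}(1)+\kappa\bigr).
\]
In the other direction, Proposition~\ref{upper} gives $\gamma^2\II_{Y'}(1)\le\kappa+I(X;Z)+C\,\E\Psi(K(X-Z))$ for every $Z$.
\end{proof}

The case $\kappa=0$ is \eqref{pointwise}, and Lemma~\ref{resample} gives its version for $\RD$. Theorem~\ref{main} is proved. By Lemma~\ref{gibbs},
\[
B_Y(\mu)-F_Y(t)=\int_0^t\II_Y(s)\,ds,\qquad B_Y(\mu)-B_Y^r(\mu)=\int_0^\infty(\II_Y(s)-r)_+\,ds .
\]
Insert \eqref{pointwise}, change variables and use $t/K\le t\le2t$ to obtain Corollary~\ref{loss}.

\section{Necessity of the H\"older condition}\label{necessity}
We prove Theorem~\ref{necessary}. Theorem~\ref{main} shows that (ii) implies (i), since $R$ is nonincreasing. Assume (i), and write $q=q_{1,\pm}$.

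\paragraph{Signs.}
Suppose that $q$ is constant, so the coordinates are signs and $\Psi_i(r)=\min(1,r^2/4)$. Let $\mu$ be uniform on the points $(j,\dots,j)$, $1\le j\le2^d$. The probabilities \eqref{posterior} depend on $y$ only through $\sum_iy_i$. Hence $\II_Y(t)\le\log(d+1)$ for all $t$. For $t\le1/2$, distinct indices have distortion $d$. Applying \eqref{entropy} with reference law $\mu\otimes\mu$ gives
\[
2R(t/2)\ge\RD(t)\ge-\log(2^{-d}+e^{-d})\ge(d-1)\log2 .
\]
This contradicts (i) for small $t$ and large $d$.

\paragraph{Other laws.}
Thus $q'(p_0)>0$ for some $p_0>0$. On the interval $J=(q(0),q(p_0))$ the law $\nu_1$ has positive mass and a bounded density. In this paragraph constants may depend on $\nu_1$ and on the constant in (i).

Take $d=1$, $t=1$, and $\mu$ uniform on $\{m^3,2m^3,\dots,m^4\}$. For $x\ne x'$, the function $y\mapsto\log(\pi(x\mid y)/\pi(x'\mid y))$ is affine, with slope at least $m^3$ in absolute value. Outside a set of length at most $(\log m)/m$, all these functions exceed $\log m$ in absolute value. There one index has posterior probability at least $1/2$, and \eqref{event} gives $\KL(\pi(\cdot\mid y)\Vert\mu)\ge\frac12\log m-1$. Integrating over $J$, we get $\II_Y(1)\ge c\log m$ for large $m$.

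The choice $Z=0$ gives $R(1/C)\le\Psi_1(Cm^4)$. So (i) forces $\beta_1(r)\ge c\log r$ for all large $r$. By \eqref{beta}, there is $A>0$ with $q'(p)\ge e^{-Ap}$ for all $p\ge1$. In particular $\nu_1$ has no atoms.

Let $J'\subset[0,\infty)$ be an interval of mass $\delta>0$. Then $q^{-1}(J')$ has length at least $2\delta$, and its left endpoint $p$ satisfies $e^{-p}\ge2\delta$. Consequently
\[
|J'|\ge2\delta\,q'(p+1)\ge2\delta\,(2\delta/e)^A .
\]
Splitting an arbitrary interval at zero proves (ii).

\section{Smoothing and the integrated comparison}\label{smoothing}
Let the coordinates now be arbitrary normalized symmetric variables with log-concave tails. We do not assume \eqref{H}. Define
\[
\widetilde q_i(p)=\frac{q_i(p)+1-e^{-p}}{2-e^{-1}},\qquad\widetilde Y_i=\eps_i\widetilde q_i(E_i).
\]

\begin{proposition}\label{smooth}
We have $\frac12B_Y(\mu)\le B_{\widetilde Y}(\mu)\le2B_Y(\mu)$. With $\RD$ defined by the cost of $Y$, and a universal $C$,
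\[
C^{-1}\RD(8t)\le\II_{\widetilde Y}(t)\le C\sum_{j\ge0}\RD\bigl(e^jt/(4K)\bigr),\qquad t>0.
\]
\end{proposition}
\begin{proof}
Since $1-e^{-p}\le\min(1,p)\le q_i(p)$, we have $q_i/2\le\widetilde q_i\le2q_i$. Decreasing the magnitudes of symmetric coordinates cannot increase $B$. Indeed, multiply each larger coordinate by an additional sign whose conditional mean is the ratio of the magnitudes. This preserves the law of the larger vector and reproduces the pairing with the smaller one. The first assertion follows.

As $\widetilde q_i'(p)\ge e^{-p}/2$, the variable $\widetilde Y_i$ has a density bounded by one. So Theorem~\ref{main} applies to $\widetilde Y$ with $M=1$. Denote its cost by $\widetilde\Psi$ and the corresponding function in \eqref{RD} by $\widetilde R$. From $q_i'/2\le\widetilde q_i'\le q_i'+e^{-p}$ and \eqref{cost},
\[
\Psi_i(r/2)\le\widetilde\Psi_i(r)\le\Psi_i(2r)+2\,\#\{j\ge1:|r|>e^j\}\le2\sum_{j\ge0}\Psi_i(2e^{-j}r).
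\]
The lower bound and Lemma~\ref{resample} give $\RD(8t)\le2R(4t)\le2\widetilde R(2t)$. The upper bound and the same lemma with $t_j=e^jt$ give $\widetilde R(4t)\le4\sum_jR(e^jt)$. Now use \eqref{pointwise} for $\widetilde Y$.
\end{proof}

Integrating in $t$ and using \eqref{area} gives \eqref{old} in the full generality of \cite{HWW,BMM}.

\section{Examples and scope}\label{scope}
The cost $\Psi_i(r)$ is comparable to $r^2$ for Gaussian coordinates and to $\log(1+r^2)$ for uniform ones. For symmetric exponentials it is $r^2/4$ on $[-2,2]$ and infinite elsewhere. For a one-sided exponential it is infinite for $r>2$ and grows logarithmically as $r\to-\infty$. All of these satisfy \eqref{H} with $M=1$.

We finish by passing to the cost of \cite{Bed}. Let $\Lambda_i(\theta)=\log\E e^{\theta Y_i}$. Put $D_i(\theta)=\theta\Lambda_i'(\theta)-\Lambda_i(\theta)$, with the value $\infty$ where $\Lambda_i$ is infinite. Then
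\[
D_i(\theta)\le C\Psi_i(8\theta).
\]
Indeed, convexity gives $D_i(\theta)\le\Lambda_i(2\theta)-2\Lambda_i(\theta)$ whenever $\Lambda_i(2\theta)$ is finite. For $|\theta|\le1/4$ this is at most $\E(e^{2\theta Y_i}-1-2\theta Y_i)\le C\theta^2$, because $|Y_i|\le1+E_i$. For $\theta>1/4$ with $p=\beta_i(8\theta)<\infty$, we have $2\theta Y_i\le2\theta q_{i,+}(p)+E_i/2$ and $\Lambda_i(\theta)\ge\theta q_{i,+}(p)-p-\log2$. Hence $D_i(\theta)\le2p+3\log2$. Negative $\theta$ are treated by reflection.

For independent symmetric coordinates with log-concave densities, Theorem~\ref{main} therefore gives
\[
\inf_{X'\sim\mu}\Bigl\{I(X;X')+\E\sum_iD_i\Bigl(\frac{X_i-X_i'}{32t}\Bigr)\Bigr\}\le C\,\II_Y(t)
\]
with a universal $C$. For such products this is the pointwise bound left open in \cite[Remark 1.3]{Bed}. We do not prove it for general dependent log-concave vectors, even unconditional ones. For dependent sources we have only Proposition~\ref{robust}, with its additive term.

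\paragraph{Attribution and dependence.}
The cost and the comparison \eqref{old} come from \cite{HWW,BMM}, where the Bernoulli case \cite{LZ} is generalized. The identity \eqref{area} appears in \cite{Bed}. So does the right inequality in \eqref{pointwise} for log-concave densities, in the tilt cost and with a different proof. Noisy additive observations of the index were used for lower bounds on suprema in \cite{Zadik,LZ}. Removing an interaction by an auxiliary variable, as in \eqref{factor}, is the idea of the Hubbard--Stratonovich and Edwards--Sokal representations \cite{ES}. Lemma~\ref{hybrid} combines the past-and-future conditioning of Csisz\'ar and K\"orner \cite{CK} with the usual tensorization of strong data processing; see \cite{PW}. The two steps in Lemma~\ref{contract} are instances of Shearer's inequality and Doeblin's minorization. Proposition~\ref{code} is a two-part code in the spirit of \cite{BC}. The particular channel and the sequential construction of Theorem~\ref{cover} are, to our knowledge, new.

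\end{document}
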